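# A Short Proof of the Regularization Form of Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch normalization (BN) regularizes a network through the noise in its batch statistics. Luo, Wang, Shao and Peng (2019) expressed this as a theorem: the expected loss of BN is approximately the loss of population normalization (PN) plus a penalty on the scale parameter, called gamma decay. This note gives a shorter proof. The BN loss is exactly the PN loss at a random scale and shift, and the two parts of the penalty are read off from two second derivatives. No moment of the inverse standard deviation is computed. The argument also bounds the error of the approximation.

## 1 Introduction

BN (Ioffe & Szegedy, 2015) standardizes each hidden value with statistics taken from a random batch. For a single-layer perceptron with input $\mathbf x$, weight vector $\mathbf w$ and hidden value $h=\mathbf w^{\mathsf T}\mathbf x$, BN and PN compute respectively

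$$
\hat h=\gamma\frac{h-\mu_{\mathcal B}}{\sigma_{\mathcal B}}+\beta
\qquad\text{and}\qquad
\bar h=\gamma\frac{h-\mu_{\mathcal P}}{\sigma_{\mathcal P}}+\beta, \tag{1}
$$

and pass the result to an activation function. Here $\mu_{\mathcal B},\sigma_{\mathcal B}$ are the mean and standard deviation of $h$ in a batch of size $M$, and $\mu_{\mathcal P},\sigma_{\mathcal P}$ are their population values. The scale $\gamma$ and the shift $\beta$ are parameters. Theorem 1 of Luo et al. (2019) gives the difference between the two losses to order $1/M$. Sec. 1.1 outlines our proof of it, and Sec. 1.2 compares it with earlier work.

### 1.1 Overview of Results

- First, we derive the decomposition by moving the noise from the activations to the parameters. Noise in $\mu_{\mathcal B}$ alone moves only $\beta$, and noise in $\sigma_{\mathcal B}$ alone moves only $\gamma$. The two noises are independent, so their effects add at order $1/M$. Each effect is the second derivative of a function of one variable.
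- Second, we bound the remainder. We also treat both estimators of the Fisher information that appear in Luo et al. (2019): the squared gradient in their statement and the second derivative in their proof.
- Third, the same argument applies to a layer of a deep network and to statistics of sampled batches. The proof of the theorem does not use these extensions.

Sec. 2 describes the model and the result. The complete proof is in Appendix B.1.

### 1.2 Related Work

**Gamma Decay.** The only earlier proof we know is that of Luo et al. (2019). It expands each sample's loss in the activation, and then expands $1/\sigma_{\mathcal B}$ and $1/\sigma_{\mathcal B}^2$ separately. Two moment calculations give a linear term $R^f$ and a quadratic term $R^q$, and the Fisher information is then recognized inside $R^q$. The Taylor remainders are not estimated. We replace the three expansions and the two calculations with one expansion of the total loss, in which the Fisher information appears directly. We keep their model and their reason for discarding $R^f$, namely that it is an average of centered variables.

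**Normalization.** The Gaussian model of the batch statistics is due to Teye et al. (2018). Shekhovtsov & Flach (2018) observed that BN is a deterministic normalization followed by a random scale and shift, and used this to relate BN to Bayesian learning. Their observation is the first step of our proof.

**Regularization.** It is classical that small noise acts as a second-derivative penalty. See Bishop (1995) for input noise, Wager et al. (2013) for dropout in generalized linear models, and Orvieto et al. (2022) for parameter noise. In statistics this is the delta method for moments (Oehlert, 1992), and we prove the case that we need. Our contribution is to combine it with the random scale and shift so as to obtain the theorem with an error bound.

## 2 A Probabilistic Model of BN

We work in the model of Luo et al. (2019). Appendix A lists the notation.

**Loss Function.** For samples $(\mathbf x^j,y^j)$, $j=1,\dots,P$, the loss of sample $j$ at the normalized value $t$ is

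$$
\ell_j(t)=A(t)-y^jt,
$$

where $A'$ is the activation function. As in their Appendix C.2, ReLU enters the loss through softplus. Thus $A(t)=\int_{-\infty}^t\log(1+e^r)\,dr$, and $A''$ is the sigmoid $\sigma(\cdot)$. Weight decay does not depend on the batch, so we omit it from both losses.

Assume that $\sigma_{\mathcal P}>0$ and that $h$ has a finite fourth moment. Put $z=(h-\mu_{\mathcal P})/\sigma_{\mathcal P}$, and let $\rho=\mathbb Ez^4-3$ be the excess kurtosis. The PN loss is

$$
L(\gamma,\beta)=\frac1P\sum_{j=1}^P\ell_j(\gamma z^j+\beta).
$$

Writing subscripts for partial derivatives, we have

$$
L_\gamma=\frac1P\sum_j\big(A'(\bar h^j)-y^j\big)z^j,\qquad
L_{\gamma\gamma}=\frac1P\sum_j\sigma(\bar h^j)(z^j)^2,\qquad
L_{\beta\beta}=\frac1P\sum_j\sigma(\bar h^j). \tag{2}
$$

**Priors of the Batch Statistics.** The relative errors of the batch statistics are modeled as Gaussian noise, independent of each other and of the data:

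$$
u=\frac{\mu_{\mathcal B}-\mu_{\mathcal P}}{\sigma_{\mathcal P}}\sim\mathcal N\Big(0,\frac1M\Big),\qquad
v=\frac{\sigma_{\mathcal B}-\sigma_{\mathcal P}}{\sigma_{\mathcal P}}\sim\mathcal N(0,\tau),\qquad
\tau=\frac{\rho+2}{4M}. \tag{3}
$$

These are the priors with which Luo et al. calculate. They print the variance of $\sigma_{\mathcal B}$ without the factor $\sigma_{\mathcal P}^2$, but use that factor in $R^f$ and $R^q$. They use independence when they drop the cross terms.

**Meaning of the Expected Loss.** A Gaussian $\sigma_{\mathcal B}$ has positive density at zero, so the expected loss, read literally, is not finite (Appendix B.2). Luo et al. avoid this by replacing the inverse powers of $\sigma_{\mathcal B}$ with polynomials. We keep the denominator away from zero, as implementations of BN do. Fix any $\varepsilon\in(0,\tfrac12)$ and set

$$
s=\max(1+v,\varepsilon),\qquad \hat z^j=\frac{z^j-u}{s},\qquad \hat h^j=\gamma\hat z^j+\beta .
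$$

This agrees with Eqn. (1) except on an event whose probability is exponentially small in $M$. The choice of $\varepsilon$ affects only the remainder below.

### 2.1 The Regularization Form

The decomposition to be proved is

$$
\frac1P\sum_{j=1}^P\mathbb E_{\mu_{\mathcal B},\sigma_{\mathcal B}}\ell_j(\hat h^j)\simeq
\underbrace{\frac1P\sum_{j=1}^P\ell_j(\bar h^j)}_{\text{PN}}+\underbrace{\zeta(h)\gamma^2}_{\text{gamma decay}},
\qquad
\zeta(h)=\frac{\rho+2}{8M}\,\mathcal I(\gamma)+\frac1{2M}\frac1P\sum_{j=1}^P\sigma(\bar h^j), \tag{4}
$$

where $\mathcal I(\gamma)$ estimates the Fisher information of $\gamma$. Theorem 1 in Appendix B.1 makes the sign $\simeq$ precise in three steps.

- First, take $\mathcal I(\gamma)=L_{\gamma\gamma}$. For every data set, the two sides differ by $\tau\gamma L_\gamma+O(M^{-2})$. The terms $\tau\gamma L_\gamma$ and $\zeta(h)\gamma^2$ are exactly the final expressions for $R^f$ and $R^q$ in Luo et al. (2019). The first vanishes at any stationary point of the PN loss.
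- Second, suppose that $\mathbb E[y\mid\mathbf x]=A'(\bar h)$, as their proof does. Then the difference is of order $M^{-1}P^{-1/2}+M^{-2}$ in probability.
- Third, suppose that the labels also have the variance $A''(\bar h)$ prescribed by a generalized linear model. Then the mean squared gradient can serve as $\mathcal I(\gamma)$. This condition cannot simply be dropped: noiseless labels make every gradient at $\bar h^j$ zero and leave $L_{\gamma\gamma}$ unchanged.

## 3 Conclusions

The decay factor of BN is a weighted sum of the curvatures of the PN loss in $\beta$ and in $\gamma$. The weights are half the variances of the two relative errors of the batch statistics. Seen this way, the decomposition needs one change of variables and one Taylor expansion. Like Luo et al. (2019), we treat the batch statistics as independent of the sample being evaluated. The influence of a sample on its own batch lies outside this model.

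## References

C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 7(1):108–116, 1995.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

P. Luo, X. Wang, W. Shao and Z. Peng. Towards understanding regularization in batch normalization. *ICLR*, 2019. arXiv:1809.00846.

G. W. Oehlert. A note on the delta method. *The American Statistician*, 46(1):27–29, 1992.

A. Orvieto, A. Raj, H. Kersting and F. Bach. Explicit regularization in overparametrized models via noise injection. arXiv:2206.04613, 2022.

A. Shekhovtsov and B. Flach. Stochastic normalizations as Bayesian learning. arXiv:1811.00639, 2018.

M. Teye, H. Azizpour and K. Smith. Bayesian uncertainty estimation for batch normalized deep networks. *ICML*, 2018. arXiv:1802.06455.

S. Wager, S. Wang and P. Liang. Dropout training as adaptive regularization. *NIPS*, 2013. arXiv:1307.1493.

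## Appendices

### A Notations

| Symbol | Meaning |
|---|---|
| $M,\ P$ | batch size, number of samples |
| $z,\ \hat z$ | hidden value standardized by population statistics, by batch statistics |
| $\xi=(u,v)$ | noise in the batch statistics |
| $\tau$ | $(\rho+2)/(4M)$ |
| $L,\ F$ | PN loss as a function of $(\gamma,\beta)$, BN loss as a function of $\xi$ |
| $O_p,\ o_p$ | orders of magnitude in probability |

### B Proof of Results

#### B.1 Proof of Eqn. (4)

**Theorem 1** (Luo et al., 2019, with error bounds). *Fix $\mathbf w,\gamma,\beta$ in the model of Sec. 2, and let $\Delta$ be the left side of Eqn. (4) minus the right side. Put $k_j=1+|z^j|+|y^j|$ and $K=\frac1P\sum_jk_j^4$.*

*(i) With $\mathcal I(\gamma)=L_{\gamma\gamma}$, every data set satisfies*

$$\Delta=\tau\gamma L_\gamma+O(K/M^2),$$

*where the implied constant depends only on $\gamma,\beta,\rho,\varepsilon$.*

*(ii) If the samples are i.i.d., $\mathbb Ey^4<\infty$ and $\mathbb E[y\mid\mathbf x]=A'(\bar h)$, then $\Delta=O_p(M^{-1}P^{-1/2}+M^{-2})$.*

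*(iii) If moreover $\operatorname{Var}(y\mid\mathbf x)=A''(\bar h)$, then the choice $\mathcal I(\gamma)=\frac1P\sum_j\big(\partial\ell_j(\hat h^j)/\partial\gamma\big)^2$ gives $\Delta=o_p(1/M)$ as $M,P\to\infty$ at any relative rate.*

*Proof.* (i) Since $\hat h^j=(\gamma/s)z^j+(\beta-\gamma u/s)$, the BN loss at noise $\xi=(u,v)$ is

$$
F(u,v)=L\Big(\frac\gamma s,\ \beta-\frac{\gamma u}s\Big). \tag{5}
$$

This function is smooth on the disc $|\xi|\le\frac12$, where $s=1+v$, and it grows at most quadratically. Its cubic Taylor polynomial $T$ at the origin therefore satisfies

$$
|F(\xi)-T(\xi)|\le C|\xi|^4\qquad\text{for all }\xi\in\mathbb R^2. \tag{6}
$$

On the disc this is Taylor's theorem, and outside it both $F$ and $T$ are $O(|\xi|^3)$.

Every monomial of $T$ other than $1,u^2,v^2$ is odd in $u$ or in $v$, so it has mean zero. Since $\mathbb E|\xi|^4=O(M^{-2})$,

$$
\mathbb EF=L+\frac1{2M}F_{uu}(0)+\frac\tau2F_{vv}(0)+O(C/M^2).
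$$

Along the axes near the origin, Eqn. (5) reads $F(u,0)=L(\gamma,\beta-\gamma u)$ and $F(0,v)=L(\gamma/(1+v),\beta)$. Hence

$$
F_{uu}(0)=\gamma^2L_{\beta\beta},\qquad F_{vv}(0)=\gamma^2L_{\gamma\gamma}+2\gamma L_\gamma .
$$

By Eqn. (2), this gives $\mathbb EF=L+\zeta(h)\gamma^2+\tau\gamma L_\gamma+O(C/M^2)$.

It remains to check that $C=O(K)$. The derivatives $\ell_j'',\ell_j''',\ell_j''''$ are bounded by an absolute constant, and $s\ge\varepsilon$. So $\hat z^j$ and $\ell_j'(\hat h^j)$ are $O(k_j(1+|\xi|))$, and $F=O(K(1+|\xi|)^2)$ everywhere. On the disc, the derivatives of $\hat z^j$ up to order four are $O(k_j)$, so those of $F$ are $O(K)$ by the chain rule. These are the only bounds used in Eqn. (6).

(ii) By Eqn. (2), $L_\gamma$ is an average of $P$ centered i.i.d. variables. Each is $O(k_j^2)$ and so has finite variance. Chebyshev's inequality gives $L_\gamma=O_p(P^{-1/2})$, and Markov's inequality gives $K=O_p(1)$. Now apply (i).

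(iii) The new estimator is $G(\xi)=\frac1P\sum_j\big(\ell_j'(\hat h^j)\hat z^j\big)^2$. By the bounds above, its gradient is $O(K)$ on the disc. Since $\xi\to0$ in probability, $G(\xi)-G(0)=o_p(1)$. Also,

$$
G(0)-L_{\gamma\gamma}=\frac1P\sum_j(z^j)^2\Big[\big(A'(\bar h^j)-y^j\big)^2-A''(\bar h^j)\Big]
$$

is an average of centered integrable i.i.d. variables, so it is $o_p(1)$ by the law of large numbers. Changing the estimator thus changes $\zeta(h)$ by $o_p(1/M)$, and the claim follows from (ii). ∎

#### B.2 Divergence without a Floor

**Proposition 1.** *If $\gamma\neq0$, $\tau>0$ and $s$ is replaced by $1+v$, then $\ell_j(\hat h^j)$ is not integrable under the priors (3).*

*Proof.* Fix $u\neq z^j$. As $v\to-1$ from the appropriate side, $\hat h^j$ tends to $+\infty$ like a positive multiple of $1/|1+v|$. We have $\ell_j(t)\ge t$ for large $t$, and the density of $v$ is positive at $-1$. So the positive part of the loss has infinite integral in $v$. Integrating over $u$ by Tonelli's theorem proves the claim. ∎

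#### B.3 Other Activations and Deep Networks

For fixed data, the expansion in Theorem 1(i) needs only that $L$ is $C^4$ near $(\gamma,\beta)$ and is bounded in absolute value by a polynomial of degree four. The constant $C$ then depends on $L$. This covers the identity activation, where $\sigma(\bar h^j)$ is replaced by $1$ throughout. It also covers unsmoothed ReLU when no $\bar h^j$ is zero, where $\sigma(\bar h^j)$ is replaced by the indicator of $\bar h^j>0$.

Now take one BN layer of a deep network, with $N$ neurons whose noises are independent and follow Eqn. (3). Let $L$ be the PN loss as a function of the $2N$ scales and shifts of this layer, and assume the same two conditions. Eqn. (5) applies to each neuron, and the same proof in $\mathbb R^{2N}$ gives

$$
\mathbb EF=L+\sum_{i=1}^N\Big(\frac{\rho_i+2}{8M}L_{\gamma_i\gamma_i}+\frac1{2M}L_{\beta_i\beta_i}\Big)\gamma_i^2+\sum_{i=1}^N\frac{\rho_i+2}{4M}\gamma_iL_{\gamma_i}+O(M^{-2}).
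$$

The first sum is the penalty in Appendix C.4 of Luo et al. (2019).

#### B.4 Sampled Batches

**Proposition 2.** *Replace the priors (3) by letting $\mu_{\mathcal B}$ and $\sigma_{\mathcal B}^2$ be the mean and variance (with divisor $M$) of $M$ i.i.d. copies of $h$, drawn independently of the data. Keep the floor $s=\max(\sigma_{\mathcal B}/\sigma_{\mathcal P},\varepsilon)$. Suppose that $\mathbb Ez^8<\infty$, and let $\kappa=\mathbb Ez^3$. Then, with $\mathcal I(\gamma)=L_{\gamma\gamma}$,*

$$
\Delta=\frac{\kappa}{2M}\gamma^2L_{\gamma\beta}+\frac{\gamma}{8M}\big((3\rho+10)L_\gamma+4\kappa L_\beta\big)+O(K/M^2),
$$

*where the implied constant may also depend on the law of $z$.*

*Proof.* Let $\xi=(u,v)$ now be the batch average of the centered vector $(z,z^2-1)$. Then Eqn. (5) holds with $s^2=\max(1+v-u^2,\varepsilon^2)$. On the disc $|\xi|\le\frac12$ we have $1+v-u^2\ge\frac14>\varepsilon^2$, so Eqn. (6) holds with $C=O(K)$ as before.

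As an average of $M$ centered i.i.d. vectors with finite fourth moments, $\xi$ has mean zero, and its third and fourth moments are $O(M^{-2})$. Its second moments are $\mathbb Eu^2=1/M$, $\mathbb Euv=\kappa/M$ and $\mathbb Ev^2=(\rho+2)/M$. At the origin,

$$
F_{uu}=\gamma^2L_{\beta\beta}+\gamma L_\gamma,\qquad
F_{uv}=\tfrac12\big(\gamma^2L_{\gamma\beta}+\gamma L_\beta\big),\qquad
F_{vv}=\tfrac14\big(\gamma^2L_{\gamma\gamma}+3\gamma L_\gamma\big).
$$

Substituting these into $\mathbb EF=L+\frac1{2M}\big(F_{uu}+2\kappa F_{uv}+(\rho+2)F_{vv}\big)+O(K/M^2)$ gives the claim. ∎

Under the hypotheses of Theorem 1(ii), both $L_\gamma$ and $L_\beta$ are $O_p(P^{-1/2})$. So Eqn. (4) also holds for sampled batches when $\kappa=0$. For skewed $h$, the batch mean and variance are correlated, and the term $\kappa\gamma^2L_{\gamma\beta}/(2M)$ must be added.
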